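\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}
\def\Gc{\mathcal{G}}\def\Sc{\mathcal{S}}\def\Mc{\mathcal{M}}\def\Pc{\mathcal{P}}\def\Uc{\mathcal{U}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}

\title{On the curse of dimensionality for Gaussian chaos priors\\ on compositional functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on posterior contraction over generalized additive functions of $d$ variables for priors that are polynomials of degree $k$ in Gaussian variables. Gaussian processes are the case $k=1$, for which Giordano, Ray and Schmidt-Hieber obtained the bound $n^{-(2+d)/(4+4d)}$ in the white noise model. We show that no prior that is multilinear in $k$ independent centred Gaussian vectors, of any dimension and with any coefficients, contracts faster than $n^{-1/(2+d/k)}$. The same holds for every polynomial of degree $k$ that meets the usual prior mass condition at the zero function, and this condition cannot be dropped. For $k=1$ the rate is exact. For every $k\le d$ it is sharp, up to a logarithm, on the single-index functions used in the proof.
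\end{abstract}

\section{Introduction}

Compositional structure can make a function of many variables as easy to estimate as a function of one. A generalized additive function with Lipschitz components can be recovered from $n$ observations at the rate $n^{-1/3}$, up to logarithms, in every dimension $d$ \cite{SH20}, and deep Gaussian process priors adapt to such structure \cite{FSH23,CR24}. Giordano, Ray and Schmidt-Hieber \cite{GRS} proved that no mean-zero Gaussian process (GP) prior contracts over these functions faster than $n^{-(2+d)/(4+4d)}$. They asked whether all GPs suffer a curse of dimensionality, and whether there are similar limitations at a fixed depth.

Many priors lie between a single GP and a deep GP. Examples are products of GPs, tensor decompositions with GP factors \cite{IH16}, GP regression networks \cite{WKG12}, Laplace series priors \cite{AW24}, and deep GPs whose upper layers have polynomial kernels. Each is a Gaussian chaos, that is, a polynomial of some fixed degree $k$ in Gaussian variables. We ask how much such a prior can gain over a GP when the number of variables and the coefficients may be chosen freely for each $n$.

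The answer is that degree $k$ can at best divide the dimension by $k$. We prove the lower bound $n^{-1/(2+d/k)}$ for all multilinear priors, and for all polynomial priors that put enough mass near the zero function. Upper bounds show that the dimension can indeed be reduced to less than $d/k+2$. The case $k=1$ answers the first question of \cite{GRS}. For deep GPs with polynomial kernels, we find that near-minimax contraction requires a depth of order at least $\log d$.

The closest earlier result is that of \cite{GRS}, where the rate $n^{-1/(2+d)}$ is also derived for Gaussian wavelet series. Abraham and Deo \cite{AD23} prove a lower bound on generalized additive functions for Whittle--Mat\'ern priors in an inverse problem, building on Castillo \cite{C08}. Ohn \cite{O26} draws consequences of \cite{GRS} for credible balls. Linear estimators are known to suffer a curse of dimensionality on related composition classes \cite{SN21}, and Elbr\"achter and Petersen \cite{EP26} separate compositional approximation from approximation in Riesz dictionaries. Among non-Gaussian priors, Laplace series can outperform all GPs on inhomogeneous Besov classes \cite{AW24}, although their posteriors are too spread out for sparse vectors \cite{CSV15}.

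Our hard functions are the orthogonal sinusoids that Barron \cite{B93} used against linear approximation. For $k=1$, inserting them into the argument of \cite{GRS} already gives the right rate. That argument rests on conjugacy and the linearity of the posterior mean. For $k\ge2$ both are lost, and the posterior need not be log-concave. Our main step is to show that, however many Gaussian variables the prior has, contraction at rate $\eps$ allows us to restrict them to a random subspace of dimension of order $n\eps^2$.

\section{Main results}

\subsection{Setting and classes of priors}

As in \cite{GRS}, the data follow the white noise model
\begin{equation}\label{eq:model}
dY_x=f_0(x)\,dx+n^{-1/2}dW_x,\qquad x\in[0,1]^d,
\end{equation}
with law $P_{f_0}$ and expectation $E_{f_0}$. A prior $\Pi$ is a Borel probability measure on $L^2=L^2[0,1]^d$, and $\Pi(\cdot|Y)$ is its posterior. The posteriors of priors $\Pi_n$ \emph{contract at rate $\eta_n$ uniformly over $\mathcal F$} if $\sup_{f_0\in\mathcal F}E_{f_0}\Pi_n(f:\|f-f_0\|>\eta_n|Y)\to0$.

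\textbf{Notation}: We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, $|\cdot|$ for the Euclidean norm, and $\gamma$ for the standard Gaussian measure on the Euclidean space at hand. The symbols $\P$ and $\E$ refer to auxiliary randomness.

Let $\Gc$ be the class of generalized additive functions
\[
f_0(x)=h\big(g_1(x_1)+\dots+g_d(x_d)\big),
\]
where $h:\R\to[-1,1]$ and $g_i:[0,1]\to[-1,1]$ are $1$-Lipschitz. This is the class of \cite{GRS}. Our lower bounds hold on the subclass $\Sc\subset\Gc$ of single-index functions $h(v\cdot x)$, with $h$ as above and $v\in[-1,1]^d$.

\begin{definition}
Let $k\ge1$. Closures are taken under weak convergence of probability measures on $L^2$.
\begin{enumerate}
\item[(i)] The class $\Mc_k$ of \emph{multilinear Gaussian priors} is the closure of the set of laws of $T(\xi_1,\dots,\xi_k)$. Here $s\ge1$ is arbitrary, $T:(\R^s)^k\to L^2$ is linear in each argument, and the $\xi_l$ are independent $N(0,I_s)$ vectors.
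\item[(ii)] The class $\Pc_k\supset\Mc_k$ of \emph{polynomial Gaussian priors} is the closure of the set of laws of $\tau Q(\xi)$. Here $s\ge1$ is arbitrary, $Q:\R^s\to L^2$ is a polynomial of degree at most $k$, $\xi\sim N(0,I_s)$, and $\tau$ is any real random variable, possibly dependent on $\xi$.
\end{enumerate}
\end{definition}

By the Karhunen--Lo\`eve expansion, $\Mc_1$ is the class of all mean-zero GP priors on $L^2$. Concatenating the vectors shows that $\Mc_k$ is closed under independent sums. Also $\Mc_k\subset\Mc_{k+1}$: replace $\xi_k$ by $J^{-1/2}G\xi_{k+1}$, with $G$ a standard Gaussian $s\times J$ matrix and $\xi_{k+1}\sim N(0,I_J)$, and let $J\to\infty$.

Thus $\Mc_k$ contains every convergent sum of independent terms, each a product of at most $k$ independent continuous mean-zero GPs. Since $\zeta_1\zeta_2+\zeta_3\zeta_4$ has a Laplace law for independent $\zeta_i\sim N(0,1)$, the class $\Mc_2$ also contains every convergent series with independent centred Laplace coefficients, in any dictionary. The factor $\tau$ in $\Pc_k$ allows an arbitrary hyperprior on the amplitude at no cost in degree.

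\subsection{A lower bound for all multilinear Gaussian priors}

Throughout, we set
\[
\eps_n=n^{-\frac{1}{2+d/k}},\qquad\text{so that}\qquad n\eps_n^2=\eps_n^{-d/k}\ge1 .
\]
The prior in the next theorem may depend on $n$ in any way.

\begin{theorem}\label{thm:multi}
Let $n,d,k\ge1$ and $\Pi\in\Mc_k$. Then, with $\delta_n=\eps_n/(800k)$,
\begin{equation}\label{eq:main}
\sup_{f_0\in\Sc}E_{f_0}\Pi\big(f:\|f-f_0\|>\delta_n\,\big|\,Y\big)\ge1-2e^{-n\delta_n^2/2}.
\end{equation}
In particular, no sequence of priors in $\Mc_k$ yields uniform contraction over $\Gc$ at a rate $o(n^{-1/(2+d/k)})$.
\end{theorem}

For $k=1$ this sharpens Theorem 1 of \cite{GRS} in three ways. The rate $n^{-(2+d)/(4+4d)}$ becomes $n^{-1/(2+d)}$, the posterior probability tends to $1$ rather than $1/4$, and the constant does not depend on $d$. The rate remains polynomially slower than that of \cite{GRS} on the larger classes $\Mc_k$ with $k\le(d+1)/2$. It is polynomially slower than the minimax rate whenever $k<d$, and for fixed $k$ its exponent tends to zero as $d$ grows.

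\subsection{A lower bound for polynomial priors}

For general polynomials we need the standard prior mass condition of \cite{GGV00}, but only at the zero function and only at the slow rate $\eps_n$.

\begin{theorem}\label{thm:poly}
There is an absolute constant $C$ with the following property. Let $n,d,k\ge1$, $K\ge1$, and let $\Pi\in\Pc_k$ satisfy
\begin{equation}\label{eq:small}
\Pi(f:\|f\|\le K\eps_n)\ge e^{-K^2n\eps_n^2}.
\end{equation}
Then \eqref{eq:main} holds with $\delta_n=\frac1{300}(CK^2)^{-k/d}\eps_n$.
\end{theorem}

As an example, consider a deep GP $f=G_q\circ\dots\circ G_1\circ G_0$ with $q\ge1$ and independent layers of finite width. Let $G_0$ be any vector-valued GP with continuous paths. Let $G_1,\dots,G_q$ be mean-zero GPs with polynomial kernels of degree $p$, so that their paths are polynomials with Gaussian coefficients. Each layer turns degree $j$ in the Gaussian variables into degree at most $pj+1$. The prior therefore lies in $\Pc_k$ with $k=1+p+\dots+p^q$.

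Given the inner layers, $f=\sum_{i\le J}\zeta_i\phi_i$ with independent $\zeta_i\sim N(0,1)$, where $J$ is the rank of the last kernel. If $\sum_i\|\phi_i\|\le R$ with probability at least $1/2$, then $\Pi(\|f\|\le\eps)\ge\frac12(\eps/(3R))^J$ for $\eps\le R$. So \eqref{eq:small} holds for large $n$ for every fixed prior of this form. It also holds, with a fixed $K$, for $n$-dependent ones with $R$ polynomial in $n$ and $J\log n=O(n\eps_n^2)$. Such priors can attain $n^{-1/3}$ up to logarithms only if $1+p+\dots+p^q\ge d$. Quadratic kernels thus need at least $\log_2(d+1)$ layers, whatever the kernel of the first layer.

Some hypothesis is necessary in Theorem \ref{thm:poly}. A polynomial with very large coefficients can make the likelihood enforce an algebraic constraint, and so imitate a prior on a net.

\begin{proposition}\label{prop:quartic}
For every $d$ there are priors $\Pi_n\in\Pc_4$ whose posteriors contract uniformly over $\Gc$ at rate $C_dn^{-1/3}$.
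\end{proposition}

\subsection{Sharpness of the lower bounds}

\begin{theorem}\label{thm:upper}
Fix $d,k\ge1$. For a constant $C=C(d,k)$, there are priors $\Pi_n\in\Mc_k$ whose posteriors contract at rate $C(\log n/n)^{1/(2+d_*)}$
\begin{enumerate}
\item[(i)] uniformly over $\Sc$, with $d_*=\max(1,d/k)$;
\item[(ii)] uniformly over $\Gc$, with $d_*=\lceil d/k\rceil+1$.
\end{enumerate}
Moreover, there are mean-zero GP priors whose posteriors contract uniformly over $\Gc$ at rate $M_nn^{-1/(2+d)}$ for every $M_n\to\infty$.
\end{theorem}

The best rate of a GP over $\Gc$ is therefore $n^{-1/(2+d)}$. For every $k\le d$, the best rate of $\Mc_k$ over $\Sc$ is $n^{-1/(2+d/k)}$ up to a logarithm. In particular, a multilinear Gaussian prior can be nearly minimax over $\Sc$ if and only if $k\ge d$.

The lower bounds are proved in three steps. We first replace the posterior by a non-random tilt of the prior (Section \ref{sec:reduce}). We then show that if this tilt concentrates near a function of norm $a$, that function is close to the image of a random subspace of dimension $m\asymp na^2$. The image spans at most of order $m^k$ dimensions (Section \ref{sec:general}). Finally, $\Sc$ contains of order $a^{-d}$ orthogonal functions of norm $a$ (Section \ref{sec:ridge}). Hence $a^{-d}\lesssim(na^2)^k$, which means $a\gtrsim\eps_n$.

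\section{Discussion}

The obstruction found in \cite{GRS} does not depend on conjugacy. It persists at every fixed degree, with $d/k$ in place of $d$, and adding Gaussian variables does not weaken it.

For $k\ge2$ we have not determined the exact exponent over the full class $\Gc$. The effective dimension lies between $d/k$ and $\lceil d/k\rceil+1$, and for $k\ge d$ our bounds do not exclude the minimax rate. Closing the gap calls for a finer understanding of which sets lie near the image of a low-degree polynomial map. This is an approximate form of the question behind Raz's elusive functions \cite{R10}, where counting monomials, as we do, is the basic bound. We also do not know whether \eqref{eq:small} is needed in degrees two and three.

Our results concern posterior draws in model \eqref{eq:model}. For $k\ge2$ they do not rule out a better rate for the posterior mean or mode. They also do not cover general hyperpriors on length scales, or the deep GPs of \cite{FSH23,CR24}, whose upper layers are not polynomial.

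\section{Proofs}

Write $W(u)=\int u\,dW$. Under $P_{f_0}$, Bayes' formula reads
\begin{equation}\label{eq:bayes}
\Pi(B|Y)=\frac{\int_Be^{\ell(f)}d\Pi(f)}{\int e^{\ell(f)}d\Pi(f)},\qquad
\ell(f)=\sqrt n\,W(f-f_0)-\frac n2\|f-f_0\|^2,
\end{equation}
and $E_{f_0}e^{\ell(f)}=1$. Define
\[
Z(f_0)=\int e^{-n\|f-f_0\|^2}d\Pi(f),\qquad
d\nu_{f_0}(f)=\frac{e^{-n\|f-f_0\|^2}}{Z(f_0)}\,d\Pi(f),
\]
and $r(f_0)^2=\int\|f-f_0\|^2d\nu_{f_0}(f)$. Both $Z(f_0)>0$ and $Z(f_0)r(f_0)^2$ are $\Pi$-integrals of bounded continuous functions. Hence $r(f_0)$ is finite and weakly continuous in $\Pi$.

\subsection{Reducing posterior contraction to a non-random radius}\label{sec:reduce}

\begin{lemma}\label{lem:reduce}
For any prior $\Pi$ and any $\delta>0$, if $r(f_0)\ge4\delta$ then
\[
E_{f_0}\Pi(f:\|f-f_0\|\le\delta\,|Y)\le2e^{-n\delta^2/2}.
\]
\end{lemma}

\begin{proof}
Write $r=r(f_0)$ and $b=\int(f-f_0)\,d\nu_{f_0}$, so that $\|b\|\le r$. By Jensen's inequality,
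\[
\int e^{\ell}d\Pi=Z(f_0)\int e^{\sqrt nW(f-f_0)+\frac n2\|f-f_0\|^2}d\nu_{f_0}\ge Z(f_0)\,e^{\sqrt nW(b)+nr^2/2}.
\]
This is at least $Z(f_0)e^{nr^2/4}$ outside an event of probability at most $e^{-nr^2/32}$. For $B=\{\|f-f_0\|\le\delta\}$, the numerator in \eqref{eq:bayes} has expectation $\Pi(B)\le e^{n\delta^2}Z(f_0)$. Thus
\[
E_{f_0}\Pi(B|Y)\le e^{-nr^2/32}+e^{n\delta^2-nr^2/4}\le2e^{-n\delta^2/2}.\qedhere
\]
\end{proof}

\subsection{A general lower bound from random subspaces}\label{sec:general}

Let $\omega_1,\omega_2,\dots$ be independent $N(0,I_s)$ vectors and $V_m=\operatorname{span}(\omega_1,\dots,\omega_m)$. The next two lemmas are proved in Appendix \ref{app:subspace}. Neither bound depends on $s$.

\begin{lemma}\label{lem:couple}
Let $\mu\in\R^s$, $0\prec\Sigma\preceq I_s$ and $\kappa=|\mu|^2+\tr(I_s-\Sigma)$. For every $m\ge1$ there is a coupling of $X\sim N(\mu,\Sigma)$ and $V_{2m}$ such that
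\[
\P(X\notin V_{2m})\le3\sqrt{(1+\kappa)/m}.
\]
\end{lemma}

Unlike the relative entropy of $N(\mu,\Sigma)$ with respect to $\gamma$, the quantity $\kappa$ stays bounded when an eigenvalue of $\Sigma$ tends to zero. This is why Theorem \ref{thm:multi} needs no condition on the scale of the prior.

\begin{lemma}\label{lem:hit}
Let $A\subset\R^s$ be open and non-empty, and let $m_A=\min\{m\ge1:V_m\cap A\ne\emptyset\}$. Then, with $C_0=2\cdot10^6$,
\[
\E\,m_A\le C_0\Big(1+\log\frac1{\gamma(A)}\Big).
\]
\end{lemma}

Klartag and Regev \cite{KR11} used hypercontractivity to study how well a random subspace samples the measure of a set; see also \cite{G18}. Hypercontractivity with a direct second moment argument gives the square of the logarithm in Lemma \ref{lem:hit}, which would yield only $d/(2k)$ in Theorem \ref{thm:poly}. We obtain the linear bound by adding a density increment step.

\begin{lemma}\label{lem:general}
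Let $f_1,\dots,f_D\in L^2$ be orthogonal, each of norm $a>0$.
\begin{enumerate}
\item[(i)] If $\Pi\in\Mc_k$ and $r(f_j)<a/4$ for all $j$, then $D^{1/k}\le800k^2(1+na^2)$.
\item[(ii)] If $\Pi\in\Pc_k$ and $\Pi(\|f-f_j\|<a/2)>e^{-L}$ for all $j$, then $D^{1/k}\le C_1(1+L)$, where $C_1=6(C_0+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Uc\subset L^2$ be a subspace of dimension at most $M$. The squared norms of the projections of the $f_j$ onto $\Uc$ sum to at most $Ma^2$. So at most $4M/3$ indices satisfy $\dist(f_j,\Uc)<a/2$. For a random such subspace, taking expectations gives
\begin{equation}\label{eq:count}
\min_j\P\big(\dist(f_j,\Uc)<a/2\big)\ge\tfrac12\quad\Longrightarrow\quad D\le\tfrac83M.
\end{equation}

(i) By weak continuity of $r$, we may assume that $\Pi$ is the law of $T(\xi_1,\dots,\xi_k)$. Put $m=\lceil144k^2(1+na^2)\rceil$. Let $V^1,\dots,V^k$ be independent copies of $V_{2m}$, and let $\Uc$ be the span of $T(V^1\times\dots\times V^k)$. Then $\dim\Uc\le(2m)^k$.

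Fix $j$. Let $\nu$ be the probability measure on $(\R^s)^k$ with density proportional to $e^{-n\|T(z)-f_j\|^2}$ with respect to $\gamma$. Its image under $T$ is $\nu_{f_j}$. When the arguments $z_{-l}=(z_i)_{i\ne l}$ are fixed, $T(z)=Bz_l$ for a linear map $B:\R^s\to L^2$. The conditional law of $z_l$ under $\nu$ is therefore $N(\mu,\Sigma)$, where
\[
\Sigma=(I_s+2nB^*B)^{-1},\qquad\mu=2nB^*(f_j-B\mu).
\]
It follows that
\begin{align*}
|\mu|^2&=2n\langle B\mu,f_j-B\mu\rangle\le na^2/2,\\
\tr(I_s-\Sigma)&=2n\tr(B\Sigma B^*)\le2n\,\E_\nu\big[\|T(z)-f_j\|^2\,\big|\,z_{-l}\big].
\end{align*}
Their sum $\kappa_l(z_{-l})$ satisfies $\E_\nu\kappa_l\le na^2/2+2nr(f_j)^2\le na^2$.

For $0\le l\le k$, set
\[
\varphi_l(z_1,\dots,z_l)=\P\big(\exists\,y_i\in V^i,\ l<i\le k:\ \|T(z_1,\dots,z_l,y_{l+1},\dots,y_k)-f_j\|<a/2\big).
\]
These functions take values in $[0,1]$ and are lower semicontinuous by Fatou's lemma. Condition on $V^l$, and then apply Lemma \ref{lem:couple} to the conditional law above. For every $z_{-l}$ this gives
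\begin{align*}
\varphi_{l-1}(z_1,\dots,z_{l-1})&\ge\E\sup_{y\in V^l}\varphi_l(z_1,\dots,z_{l-1},y)\\
&\ge\E_\nu[\varphi_l\,|\,z_{-l}]-3\sqrt{(1+\kappa_l(z_{-l}))/m}.
\end{align*}
Integrating against $\nu$ and using Jensen's inequality, we get $\E_\nu\varphi_{l-1}\ge\E_\nu\varphi_l-1/(4k)$. By Markov's inequality, $\E_\nu\varphi_k=\nu_{f_j}(\|f-f_j\|<a/2)\ge3/4$. Hence
\[
\P(\dist(f_j,\Uc)<a/2)\ge\varphi_0\ge1/2.
\]
The subspace $\Uc$ does not depend on $j$, so \eqref{eq:count} gives $D\le\frac83(290k^2(1+na^2))^k$. This proves (i).

(ii) The balls are open. By the portmanteau theorem we may therefore assume that $\Pi$ is the law of $\tau Q(\xi)$. The sets
\[
A_j=\{z\in\R^s:\ \|tQ(z)-f_j\|<a/2\text{ for some }t\in\R\}
\]
are open, and $\gamma(A_j)>e^{-L}$. Put $m=\lceil2C_0(1+L)\rceil$. By Lemma \ref{lem:hit} and Markov's inequality, $V_m$ meets $A_j$ with probability at least $1/2$. Let $\Uc$ be the span of $Q(V_m)$. The map $u\mapsto Q(\sum_{i\le m}u_i\omega_i)$ is a polynomial with at most $\binom{m+k}{k}\le(m+1)^k$ coefficients in $L^2$, so $\dim\Uc\le(m+1)^k$. Now \eqref{eq:count} proves (ii).
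\end{proof}

\subsection{Construction of ridge functions and proof of Theorems \ref{thm:multi} and \ref{thm:poly}}\label{sec:ridge}

\begin{lemma}\label{lem:ridge}
For every integer $N\ge1$, the class $\Sc$ contains $D=N^d$ orthogonal functions $f_j$ of norm $a=1/(2\sqrt2\pi N)$. It also contains $tf_j$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Take $h(u)=\cos(2\pi Nu)/(2\pi N)$ and $v=w/N$ with $w\in\{1,\dots,N\}^d$. The functions $h(v\cdot x)=\cos(2\pi w\cdot x)/(2\pi N)$ are orthogonal and have the stated norm. For $t\in[0,1]$, the link $th$ is $1$-Lipschitz and bounded by $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
We may assume $n\delta_n^2\ge1$, since otherwise the right side of \eqref{eq:main} is negative. Apply Lemma \ref{lem:ridge} with $N=\lceil4k/\eps_n\rceil\le5k/\eps_n$. Then $a\ge\eps_n/(45k)\ge16\delta_n$, and in particular $na^2\ge2$. Since $N^{2+d/k}\ge16k^2n$,
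\[
D^{1/k}=N^{d/k}\ge\frac{16k^2n}{N^2}=128\pi^2k^2na^2>1200k^2na^2\ge800k^2(1+na^2).
\]
By Lemma \ref{lem:general}(i), some $j$ has $r(f_j)\ge a/4\ge4\delta_n$. Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Take $C=5C_1$, and apply Lemma \ref{lem:ridge} with
\[
N=\lceil(CK^2)^{k/d}/\eps_n\rceil\le2(CK^2)^{k/d}/\eps_n.
\]
Then $16\delta_n\le a\le\eps_n$ and $D^{1/k}\ge5C_1K^2n\eps_n^2$. By Lemma \ref{lem:reduce}, it suffices to find $j$ and $t\in[0,1]$ with $r(tf_j)\ge a/4$.

Suppose there are none. Then, for all $j$ and $t\in[0,1]$,
\[
\frac{d}{dt}\log Z(tf_j)=2n\int\langle f-tf_j,f_j\rangle\,d\nu_{tf_j}(f)\ge-2na\,r(tf_j)\ge-\frac{na^2}2.
\]
Condition \eqref{eq:small} gives $Z(0)\ge e^{-2K^2n\eps_n^2}$. Using Markov's inequality and $n\eps_n^2\ge1$, we obtain
\begin{align*}
\Pi(\|f-f_j\|<a/2)&\ge Z(f_j)\,\nu_{f_j}(\|f-f_j\|<a/2)\\
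&\ge\tfrac34Z(0)e^{-na^2/2}>e^{-3K^2n\eps_n^2}.
\end{align*}
Lemma \ref{lem:general}(ii) now gives $D^{1/k}\le4C_1K^2n\eps_n^2$, a contradiction.
\end{proof}

\appendix

\section{Remaining proofs: Lemmas \ref{lem:couple} and \ref{lem:hit}}\label{app:subspace}

\subsection{Proof of Lemma \ref{lem:couple}}

Put $x=(1+\kappa)/m$. We may assume $x<1/9$, so that $m-2\kappa-2\ge7m/9$. Let $H_0$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at most $1/2$. Then $\dim H_0\le2\kappa$. Let $\mathsf P$ be the orthogonal projection onto $H_0^\perp$, and put $\Delta=I_s+\mathsf P-2\Sigma$. An eigenvalue $\sigma$ of $\Sigma$ corresponds to the eigenvalue $1-2\sigma$ of $\Delta$ if $\sigma\le1/2$, and to $2-2\sigma$ otherwise. So the eigenvalues $\alpha_i$ of $\Delta$ lie in $[0,1)$ and sum to at most $2\kappa$.

The vector $\sqrt2X$ has the law of $X'+X''$, for independent
\[
X'\sim N(\sqrt2\mu,\mathsf P),\qquad X''\sim N(0,I_s-\Delta).
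\]
We couple each summand with a standard Gaussian $s\times m$ matrix $G$ so that it lies in the range of $G$ with probability at least $1-\sqrt x$. Taking the two couplings independent then proves the lemma.

\emph{The first summand.} Let $H_1=H_0+\R\mu$ and $q=\dim H_1\le2\kappa+1$. The components of $X'$ in $H_1$ and $H_1^\perp$ are independent. The second is standard Gaussian. The first, denoted $b$, satisfies $\E|b|^2\le2|\mu|^2+1\le2\kappa+1$.

Draw $b$ and $G$ independently. In an orthonormal basis adapted to $H_1\oplus H_1^\perp$, split $G$ into its first $q$ rows $G_1$ and its other rows $G_2$. Let $u_0$ be the solution of $G_1u=b$ of least norm, with $u_0=0$ if $q=0$. The mean of an inverse Wishart matrix is $\E(G_1G_1^\top)^{-1}=I_q/(m-q-1)$, so
\[
\P(|u_0|>1)\le\E|u_0|^2=\frac{\E|b|^2}{m-q-1}\le3x\le\sqrt x.
\]
If $|u_0|\le1$, add an element of $\ker G_1$ to $u_0$ to get a unit vector $u$ with $G_1u=b$. Otherwise let $u$ be a fixed unit vector. We choose $u$ as a measurable function of $(b,G_1)$. Then $G_2u$ is standard Gaussian and independent of $b$. Hence $(b,G_2u)$ has the law of $X'$, and it equals $Gu$ when $|u_0|\le1$.

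\emph{The second summand.} We use the second moment computation familiar from spiked covariance models; see for instance \cite{PWBM18}. Work in an eigenbasis of $\Delta$. For a unit vector $u\in\R^m$, let $\mathbb Q_u$ be the law of a matrix $\tilde G$ with independent rows $N(0,I_m-\alpha_iuu^\top)$, $i\le s$. Under $\mathbb Q_u$, the vector $\tilde Gu$ has the law of $X''$. Let $\mathbb Q$ be the mixture of the $\mathbb Q_u$ over uniform $u$.

For $0\prec\Sigma_1,\Sigma_2\preceq I$, Gaussian integration gives
\[
\int\frac{dN(0,\Sigma_1)}{d\gamma}\frac{dN(0,\Sigma_2)}{d\gamma}\,d\gamma=\det\big(I-(I-\Sigma_1)(I-\Sigma_2)\big)^{-1/2}.
\]
Let $\rho$ be the inner product of two independent uniform unit vectors in $\R^m$. Since $1-\alpha^2\rho^2\ge(1-\rho^2)^{\alpha^2}$ for $\alpha\in[0,1]$,
\[
1+\chi^2(\mathbb Q,\gamma)=\E\prod_i(1-\alpha_i^2\rho^2)^{-1/2}\le\E(1-\rho^2)^{-\kappa}.
\]
Here $\rho^2$ has the law $\mathrm{Beta}(1/2,\beta)$ with $\beta=(m-1)/2$, which is stochastically smaller than $\mathrm{Beta}(1,\beta)$. So the right side is at most $\beta/(\beta-\kappa)$, and
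\[
\chi^2(\mathbb Q,\gamma)\le\frac{2\kappa}{m-1-2\kappa}\le3x.
\]
The total variation distance is thus at most $\frac12\sqrt{3x}\le\sqrt x$. Draw $(u,\tilde G)$ from the mixture, set $X''=\tilde Gu$, and couple $\tilde G$ maximally with $G$. \qed

\subsection{Proof of Lemma \ref{lem:hit}}

Let $\xi\sim\gamma$, and let $\|\cdot\|_p$ be the norm of $L^p(\gamma)$. For $|\rho|\le1$, put $U_\rho\phi(x)=\E\phi(\rho x+\sqrt{1-\rho^2}\,\xi)$. This operator multiplies Hermite polynomials of degree $j$ by $\rho^j$. We use two classical inequalities. The first is Nelson's hypercontractivity \cite{N73},
\begin{equation}\label{eq:nelson}
\|U_\rho\phi\|_2\le\|\phi\|_{1+\rho^2}.
\end{equation}
The second is the Maurey--Pisier inequality \cite{P86}: for Lipschitz $\phi$,
\begin{equation}\label{eq:pisier}
\E|\phi(\xi)-\E\phi(\xi)|\le\sqrt{\pi/2}\;\E|\nabla\phi(\xi)|.
\end{equation}

The proof of the next lemma is modelled on the stochastic control representation of $\log\int e^Fd\gamma$ \cite{BD98}. A choice between two increments takes the place of the drift.

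\begin{lemma}\label{lem:steer}
Let $F:\R^s\to\R$ be bounded and $\Lambda$-Lipschitz, and let $J\ge16\Lambda^2$ be a positive integer. Then $\E\sup_{x\in V_{2J}}F(x)\ge\log\int e^Fd\gamma$.
\end{lemma}

\begin{proof}
We first show that every bounded $\frac14$-Lipschitz function $H$ satisfies
\begin{equation}\label{eq:onestep}
\E\max\big(H(\omega_1),H(\omega_2)\big)\ge\log\E e^{H(\xi)}.
\end{equation}
Adding a constant, assume that $0$ is a median of $\eta=H(\xi)$. Let $\Psi(y)=e^y-1-y$, so that $\Psi'(y)=\Psi(y)+y$. The Lipschitz function $\operatorname{sign}(H)\Psi(|H|)$ also has median $0$. A median minimizes the mean absolute deviation, so \eqref{eq:pisier} and $\frac14\sqrt{\pi/2}<\frac13$ give
\[
\E\Psi(|\eta|)\le\tfrac13\,\E\big[\Psi(|\eta|)+|\eta|\big],\qquad\text{that is,}\qquad\E\Psi(|\eta|)\le\tfrac12\E|\eta|.
\]
Let $\eta'$ be an independent copy of $\eta$. Since $\Psi(y)\le\Psi(|y|)$,
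\[
\log\E e^\eta\le\E\eta+\E\Psi(\eta)\le\E\eta+\tfrac12\E|\eta|\le\E\eta+\tfrac12\E|\eta-\eta'|=\E\max(\eta,\eta').
\]
This proves \eqref{eq:onestep}.

For $0\le j\le J$, the function $F_j(x)=\log\E\exp F(x+\sqrt{1-j/J}\,\xi)$ is bounded and $\Lambda$-Lipschitz. Moreover $F_{j-1}(x)=\log\E\exp F_j(x+\xi/\sqrt J)$. Put $x_0=0$. Let $x_j$ be whichever of $x_{j-1}+\omega_{2j-1}/\sqrt J$ and $x_{j-1}+\omega_{2j}/\sqrt J$ has the larger value of $F_j$. By \eqref{eq:onestep}, $\E F_j(x_j)\ge\E F_{j-1}(x_{j-1})$. Hence $\E F(x_J)\ge F_0(0)=\log\int e^Fd\gamma$, and $x_J\in V_{2J}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hit}]
Let $L=\log(1/\gamma(A))$ and $p=\mathbf 1_A/\gamma(A)$. For $0\le t<1$ and $x\in\R^s$, define
\[
A_{t,x}=\{z:\sqrt t\,x+\sqrt{1-t}\,z\in A\},\qquad
R_t(x)=U_{\sqrt t}\,p(x)=\frac{\gamma(A_{t,x})}{\gamma(A)},
\]
and $\lambda(t)=\log\|R_t\|_2^2$. The sets $A_{t,x}$ are open and non-empty. Also $\lambda(0)=0$ and $\lambda(t)\le\log\|p\|_2^2=L$. We use induction on $\lceil L\rceil$, with two cases. The first needs no induction hypothesis and covers all $L\le8$.

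\emph{Case 1: $\lambda(t)\le8+4Lt^2$ for all $t\in[0,1)$.} Let $m=\lceil16L\rceil+2$ and $G=(\omega_1,\dots,\omega_m)$. Let $S$ be the average of $p(Gu)$ over unit vectors $u\in\R^m$, so that $\E S=1$. Let $\rho$ be the inner product of two independent uniform unit vectors. By the Hermite expansion,
\[
\E S^2=\E\int p\,U_\rho p\,d\gamma\le\E e^{\lambda(|\rho|)}\le e^8\,\E e^{4L\rho^2}\le e^8(1-8L/m)^{-1/2}\le\sqrt2e^8.
\]
Here we used that the even moments of $\rho$ are at most those of $N(0,1/m)$. By Cauchy--Schwarz, $\P(V_m\cap A\ne\emptyset)\ge\P(S>0)\ge e^{-8}/\sqrt2$. Repeating with independent batches of $m$ vectors gives
\[
\E m_A\le\sqrt2e^8(16L+3)\le C_0(1+L).
\]

\emph{Case 2: $\lambda(t)>8+4Lt^2$ for some $t$.} Every such $t$ lies in $(0,1/2)$, because $\lambda(0)=0$ and $\lambda(t)\le L$. After doubling $t$ finitely many times, we may assume that the inequality holds at $t$ and fails at $2t$. Writing $\lambda=\lambda(t)$, we then have
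\[
\lambda>8,\qquad\lambda(2t)\le8+16Lt^2\le4\lambda.
\]
We show that $O(\lambda)$ vectors suffice to find $x$ with $R_t(x)\ge e^{\lambda/8}$.

Split $R_{2t}=R'+R''$, where $R'=R_{2t}\mathbf 1\{R_{2t}\le e^{8\lambda}\}$. Then
\[
\int(R'')^{3/2}d\gamma\le e^{-4\lambda}\|R_{2t}\|_2^2\le1,
\]
so $\|U_{1/\sqrt2}R''\|_2\le1$ by \eqref{eq:nelson}. Put $\psi=U_{1/\sqrt2}(1+R')$. Since $R_t=U_{1/\sqrt2}R_{2t}$,
\[
1\le\psi\le e^{9\lambda},\qquad\psi\le1+R_t,\qquad\|\psi\|_2\ge\|\psi-1\|_2\ge e^{\lambda/2}-1\ge e^{\lambda/3}.
\]
Differentiating the Gaussian kernel gives $\nabla\psi(x)=\E[\xi\,(1+R')((x+\xi)/\sqrt2)]$. So $b=\nabla\log\psi(x)$ is the mean of a probability measure whose density with respect to $\gamma$ is at most $e^{9\lambda}$. By Jensen's inequality,
\[
e^{|b|^2}\le e^{9\lambda}\,\E e^{b\cdot\xi}=e^{9\lambda+|b|^2/2},
\]
and therefore $|b|^2\le18\lambda$.

Thus $F=2\log\psi$ is $\sqrt{72\lambda}$-Lipschitz, takes values in $[0,18\lambda]$, and satisfies $\log\int e^Fd\gamma\ge2\lambda/3$. With $J=\lceil1152\lambda\rceil$, Lemma \ref{lem:steer} gives
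\[
\P\Big(\sup_{V_{2J}}F>\lambda/2\Big)\ge\frac{2\lambda/3-\lambda/2}{18\lambda}=\frac1{108}.
\]
Draw independent batches of $2J$ vectors until the span of one batch contains a point $x$ with $F(x)>\lambda/2$. As $F$ is continuous, $x$ can be chosen measurably among the rational combinations of that batch. The expected number of vectors used is at most $216J\le C_0\lambda/8$.

At this point $R_t(x)\ge\psi(x)-1\ge e^{\lambda/4}-1\ge e^{\lambda/8}$. Hence
\[
\log\frac1{\gamma(A_{t,x})}\le L-\lambda/8<L-1.
\]
The unused vectors are independent of the past. By the induction hypothesis, the conditional expected number of them needed to span a point $z\in A_{t,x}$ is at most $C_0(1+L-\lambda/8)$. The point $\sqrt t\,x+\sqrt{1-t}\,z$ lies in $A$ and in the span of all the vectors used. Adding the two costs gives $\E m_A\le C_0(1+L)$.
\end{proof}

\section{Proofs of the upper bounds}

We use the following form of the testing argument of \cite{GGV00}. Its proof is included to make the uniformity in $f_0$ explicit.

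\begin{lemma}\label{lem:ggv}
Let $\eta>0$. Suppose that $\Pi(\|f-f_0\|\le\eta)\ge e^{-n\eta^2}$, and that some union of at most $e^{n\eta^2}$ closed balls of radius $\eta$ has $\Pi$-probability at least $1-e^{-4n\eta^2}$. Then
\[
E_{f_0}\Pi(\|f-f_0\|>10\eta\,|Y)\le4e^{-n\eta^2/2}.
\]
\end{lemma}

\begin{proof}
Apply Jensen's inequality to the prior conditioned on $\{\|f-f_0\|\le\eta\}$. It shows that the denominator in \eqref{eq:bayes} is at least $e^{-5n\eta^2/2}$, outside an event of probability at most $e^{-n\eta^2/2}$.

For each centre $c$ with $\|c-f_0\|\ge9\eta$, put $e_c=(c-f_0)/\|c-f_0\|$. Reject $f_0$ if $\int e_c\,dY-\langle e_c,f_0\rangle>4\eta$ for some such $c$. This test has level at most $e^{-7n\eta^2}$. Its type II error is at most $e^{-8n\eta^2}$ at every $f$ in the union with $\|f-f_0\|>10\eta$. By Fubini's theorem, the expected posterior mass is at most
\[
e^{-n\eta^2/2}+e^{-7n\eta^2}+e^{5n\eta^2/2}\big(e^{-8n\eta^2}+e^{-4n\eta^2}\big)\le4e^{-n\eta^2/2}.\qedhere
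\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Constants in this proof depend only on $d$ and $k$, and $n$ is large. Let $N=\lceil(n/\log n)^{1/(2+d_*)}\rceil$. In cases (i) and (ii) we construct a $k$-linear map $T:(\R^s)^k\to L^2$ with $s=O(N^{d_*})$ and two properties:
\begin{enumerate}
\item[(a)] $T$ sends each $k$-tuple of coordinate vectors to a function of norm at most $1$;
\item[(b)] for each $f_0$ in the class, some $z^0\in[-1,1]^{ks}$ has $\|T(z^0)-f_0\|\le(d+k)/N$.
\end{enumerate}
Arguments of smaller dimension are padded with unused coordinates.

Given such a map, let $\Pi_n$ be the law of $T(\xi_1,\dots,\xi_k)$. By (a), $T$ is $n^b$-Lipschitz on $[-n,n]^{ks}$ in the maximum norm, for some constant $b$. So the image of this cube is covered by $e^{O(s\log n)}$ balls of radius $1/n$. The complement of the cube has Gaussian measure at most $2kse^{-n^2/2}$. The cube of half-side $n^{-b-1}$ around $z^0$ has Gaussian measure $e^{-O(s\log n)}$, and its image lies within $(d+k)/N+1/n$ of $f_0$. Since $s\log n=O(n/N^2)$, Lemma \ref{lem:ggv} applies with $\eta$ a large multiple of $1/N$.

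\emph{Construction for (i).} Let $f_0(x)=h(v\cdot x)$. Rescaling the argument of $h$, we may assume $|v|_\infty=1$. The grid $\Gamma=\{v\in N^{-1}\mathbb Z^d:|v|_\infty=1\}$ has at most $2d(3N)^{d-1}$ points. Put $M_1=\lceil2d3^dN^{d_*-1}\rceil$ and $M_2=\dots=M_k=\lceil N^{d_*}\rceil$. Since $kd_*\ge d$, there is a surjection $j\mapsto v(j)$ from $\prod_l\{1,\dots,M_l\}$ onto $\Gamma$. Define
\[
T(z)(x)=\sum_{j=(j_1,\dots,j_k)}\ \sum_{|i|\le dN}z_1(i,j_1)\,z_2(j_2)\cdots z_k(j_k)\,\mathbf 1\{\lfloor Nv(j)\cdot x\rfloor=i\}.
\]
Each argument has dimension $O(N^{d_*})$, and (a) holds. Choose $j$ with $|v(j)-v|_\infty\le1/N$. Set $z_1^0(i,j_1)=h(i/N)$, set $z_l^0(j_l)=1$ for $l\ge2$, and let all other entries vanish. Then $T(z^0)(x)=h(\lfloor Nv(j)\cdot x\rfloor/N)$, which is uniformly within $(d+1)/N$ of $f_0$.

\emph{Construction for (ii).} Partition $\{1,\dots,d\}$ into possibly empty sets $I_1,\dots,I_k$ of size at most $\lceil d/k\rceil$. Put $c_l(x)=(\lfloor Nx_i\rfloor)_{i\in I_l}$. Index $z_l$ by pairs $(c,u)$, with $c\in\{0,\dots,N\}^{I_l}$ and $u$ an integer with $|u|\le kdN$. There are $O(N^{d_*})$ such pairs. Define
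\[
T(z)(x)=\sum_{|u_2|,\dots,|u_k|\le dN}z_1\big(c_1(x),u_2+\dots+u_k\big)\prod_{l=2}^kz_l\big(c_l(x),u_l\big),
\]
which for $k=1$ means $z_1(c_1(x),0)$. Again (a) holds. For $f_0=h(\sum_ig_i)$, put $m_l(c)=\lfloor N\sum_{i\in I_l}g_i(c_i/N)\rfloor$ and
\[
z_1^0(c,u)=h\big((m_1(c)+u)/N\big),\qquad z_l^0(c,u)=\mathbf 1\{u=m_l(c)\}\quad(l\ge2).
\]
Then $T(z^0)(x)=h(\sum_lm_l(c_l(x))/N)$, which is uniformly within $(d+k)/N$ of $f_0$.

\emph{The Gaussian prior.} Now let $N=\lceil n^{1/(2+d)}\rceil$. Let $\phi_i$ be the $L^2$-normalized indicators of the $N^d$ grid cubes of side $1/N$, and give them independent $N(0,1)$ coefficients. Under the posterior the coefficients are independent, with laws $N(\frac n{n+1}\int\phi_i\,dY,\frac1{n+1})$. Each $f_0\in\Gc$ has norm at most $1$ and varies by at most $d/N$ on each cube. Hence
\[
E_{f_0}\int\|f-f_0\|^2\,d\Pi_n(f|Y)\le\frac{d^2}{N^2}+\frac1{n^2}+\frac{2N^d}n=O(n^{-2/(2+d)}).
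\]
Markov's inequality completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:quartic}}

Bounded $1$-Lipschitz functions on a bounded interval have metric entropy $O(1/\eta)$ at scale $\eta$ in the supremum norm. So $\Gc$ has an $\eta/2$-net $F_1,\dots,F_M\in\Gc$ with $\log M=O(1/\eta)$. Take $\eta$ to be a large multiple of $n^{-1/3}$, so that $M\le e^{n\eta^2}$. Let $\psi\in L^2$ be a unit vector orthogonal to all the $F_j$. Then $|\langle f_0,\psi\rangle|\le\eta/2$ for every $f_0\in\Gc$.

The quartic polynomial
\[
q(z)=\sum_{j=1}^M(z_j^2-z_j)^2+\Big(\sum_{j=1}^Mz_j-1\Big)^2
\]
is symmetric, tends to infinity with $|z|$, and vanishes exactly at the coordinate vectors. By Sard's theorem we can choose a regular value $\theta>0$ so small that every point of $\{q=\theta\}$ is within $\ell_1$-distance $\eta/2$ of a coordinate vector. Give this compact hypersurface the probability measure with surface density proportional to $e^{-|z|^2/2}/|\nabla q(z)|$. Let $\Pi_*$ be its image under $z\mapsto\sum_jz_jF_j$. The balls of radius $\eta/2$ around the $F_j$ together carry all the mass of $\Pi_*$, and by symmetry each has mass at least $1/M$. So Lemma \ref{lem:ggv} applies to $\Pi_*$ at every $f_0\in\Gc$.

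For $R>0$ and $\xi\sim N(0,I_M)$, let $\Pi^R\in\Pc_4$ be the law of
\[
\sum_{j=1}^M\xi_jF_j+R\,(q(\xi)-\theta)\,\psi.
\]
For $F$ in the span of the $F_j$, the likelihood of $F+t\psi$ is proportional to the likelihood of $F$ times $e^{-n(t-y)^2/2}$, where $y=\int\psi\,dY$. For fixed $Y$, the first factor is bounded and continuous in $F$.

Multiply the numerator and denominator of Bayes' formula by $R$, and let $R\to\infty$. The contribution from outside any neighbourhood of $\{q=\theta\}$ tends to zero. Inside a small neighbourhood, apply the coarea formula and dominated convergence. This shows that $\Pi^R(\cdot|Y)$ converges weakly to the law of $F+t\psi$, with independent $F\sim\Pi_*(\cdot|Y)$ and $t\sim N(y,1/n)$. Averaged over $Y$, the variable $t$ has the law $N(\langle f_0,\psi\rangle,2/n)$. The portmanteau theorem and Fatou's lemma now give, for each $f_0\in\Gc$,
\[
\limsup_{R\to\infty}E_{f_0}\Pi^R(\|f-f_0\|\ge11\eta\,|Y)\le4e^{-n\eta^2/2}+2e^{-n\eta^2/16}.
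\]
Choose $R=R_n$ so that this bound holds, up to an error $1/n$, on a finite $1/n$-net of $\Gc$. The total variation distance between $P_{f_0}$ and $P_{f_1}$ is at most $\sqrt n\|f_0-f_1\|$. Hence the posteriors of $\Pi_n=\Pi^{R_n}$ contract at rate $12\eta$ uniformly over $\Gc$. \qed

\end{document}
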